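\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{\bf Optimal designs for multivariate crossover trials\\ with arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies orthogonal arrays of Type $I$ and strength $2$ in crossover trials with $g$ correlated responses, $t$ treatments and $p$ periods, $3\le p\le t$. For $p=t$ and a proportional covariance, these arrays are known to be trace optimal among binary designs. We prove that they are universally optimal among binary designs for every within-subject covariance matrix, and that for almost every covariance matrix no other binary design is trace optimal. A necessary and sufficient condition is given for the arrays to be universally optimal among all designs, whatever their index. For exponential covariance functions it reduces to an explicit correlation threshold, lying between $1/\{(p-1)t\}$ and $1/\{(p-2)t\}$. For $g\ge2$ and the trace, $A$- and $E$-criteria, the efficiency of the arrays among all designs has infimum $(t-p)/\{p(t-1)\}$ over covariance matrices. The largest such guarantee that any design can offer is $2(t-1)/\{(p+1)t-2\}$, and a design attaining it is constructed.
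\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Correlated responses; Markov-type covariance; Maximin efficiency; Non-binary designs; Orthogonal arrays; Universal optimality.}

\section{Introduction}

A clinical crossover trial often measures several outcomes on each subject in each period. Examples are the two blood pressure readings analysed by \citet{GJ93} and the gene expression values collected by \citet{L17}. Such measurements are correlated across periods and across outcomes, and little is known about these correlations when the trial is planned. We therefore look for designs whose optimality needs as few assumptions on the covariance as possible.

Our starting point is the work of \citet{NM24}. Their Theorem 3.2 states that, when $p=t\ge3$ and the covariance is of the proportional type, an orthogonal array of Type $I$ and strength $2$ maximizes the trace of the information matrix for direct effects among binary designs. For a bivariate covariance of generalized Markov type they derive an upper bound on the trace and show numerically that the array comes close to it. Exact optimality in that case is left undecided, and the $A$-, $D$- and $E$-criteria are proposed for future study.

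There are two obstacles to going further. For a general covariance, the information matrix does not reduce to univariate information matrices. Also, once a subject may receive a treatment twice, the best design depends on the covariance. We handle both through a matrix bound that involves the design only through the proportions of subjects who receive the same treatment in two given periods. The bound is attained by orthogonal arrays, and by enough non-binary designs to show that the resulting conditions and constants are best possible.

For one response with uncorrelated errors, the optimality of balanced designs has been studied by \citet{CW80}, \citet{K84}, \citet{HY03} and \citet{SBR05}, among others, under restrictions on the competing designs or on the number of subjects. \citet{S91} and \citet{Ku98} showed that in large trials some subjects should repeat a treatment in the last period. For one response with correlated errors, \citet{ME98} obtained the information matrix of a Type $I$ orthogonal array, and \citet{KM00} proved its universal optimality among binary designs for $3\le p\le t$. \citet{NM23} extended this, for $p=t$, to mutually uncorrelated responses with a common covariance matrix. \citet{Ku97} characterized the universally optimal approximate designs for one response. Our bound is a matrix version of his method of quadratics, combined with the averaging argument of \citet{Ki75}.

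The contributions of this article are (i) universal optimality of the arrays among binary designs for an arbitrary multivariate covariance, together with the exact condition for admitting non-binary competitors (Theorem~\ref{main}), (ii) a converse showing that the arrays are generically the only optimal binary designs (Theorem~\ref{unique}), (iii) an explicit threshold for exponential covariance functions, for all $3\le p\le t$ (Theorem~\ref{ar}), and (iv) exact worst-case efficiencies and a maximin design (Theorems~\ref{worst} and~\ref{parity}).

\subsection{Motivating example: A three-period gene trial}

The trial of \citet{L17} compared a placebo and two doses of a drug over three periods. \citet{NM24} consider three of the genes measured in it and report correlations both within and between genes. Here $g=p=t=3$, so the covariance matrix of one subject has $45$ free entries. The proportional structure allows only $11$ parameters, and the Markov-type structure is defined for two responses. It is natural to ask whether the recommendation of an orthogonal array survives without these structures, and whether a sequence such as $ABB$ could improve on it. Section~\ref{illus} answers both questions.

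\section{The multivariate crossover model}

Let $\Omega_{t,n,p}$ be the class of all designs with $t$ treatments, $n$ subjects and $p$ periods. Throughout, $3\le p\le t$ and $g\ge1$. If $d(i,j)$ is the treatment of subject $j$ in period $i$, the $k$th response follows the model of \citet{NM24},
\begin{equation}
Y_{dijk}=\mu_k+\alpha_{i,k}+\beta_{j,k}+\tau_{d(i,j),k}+\rho_{d(i-1,j),k}+\epsilon_{ijk}.
\end{equation}
The period, subject, direct and carryover effects are fixed, and the carryover term is absent for $i=1$.

We write $e_i$ for a unit coordinate vector, $\one$ for a vector of ones, $J=\one\one'$ and $H_t=I_t-J/t$. Inequalities between symmetric matrices refer to the Loewner order. Let $T_j$ be the $p\times t$ period--treatment incidence matrix of subject $j$. Let $\psi$ be the $p\times p$ matrix with $\psi e_i=e_{i+1}$ for $i<p$ and $\psi e_p=0$, and put $U=I_g\otimes\one_p$. Stacking the observations of subject $j$ response by response, and absorbing the intercepts in $\alpha\in\R^{gp}$, we have
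\[
Y_j=\alpha+U\beta_j+(I_g\otimes T_j)\tau+(I_g\otimes\psi T_j)\rho+\epsilon_j .
\]
The vectors $\epsilon_j$ are uncorrelated, with mean zero and a common positive definite $gp\times gp$ covariance matrix $W$. No structure is imposed on $W$. Define
\[
W^*=W^{-1}-W^{-1}U(U'W^{-1}U)^{-1}U'W^{-1},\qquad \|y\|_*^2=y'W^*y .
\]
When $g=1$ we write $V$ and $V^*$ for $W$ and $W^*$. Since $\|y\|_*^2=\min_\beta(y+U\beta)'W^{-1}(y+U\beta)$, the generalized least squares information matrix $C_d$ for the direct effects is determined by
\begin{equation}\label{var}
\tau'C_d\tau=\min_{\alpha,\rho}\sum_{j=1}^n\bigl\|\alpha+(I_g\otimes T_j)\tau+(I_g\otimes\psi T_j)\rho\bigr\|_*^2 .
\end{equation}

\begin{remark}\label{onto}
The matrix $W^*$ is nonnegative definite, and its kernel is the column space of $U$. Every matrix $B$ with these two properties equals $W^*$ for some $W$, namely $W=(B+UU')^{-1}$.
\end{remark}

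\subsection{Covariance structures of special interest}

Let $\ell_1,\dots,\ell_g$ be a basis of $\R^g$ with dual basis $\tilde\ell_1,\dots,\tilde\ell_g$, and let $V_1,\dots,V_g$ be positive definite $p\times p$ matrices. The linear coregionalization structure is
\begin{equation}\label{lmc}
W=\sum_{k=1}^g\ell_k\ell_k'\otimes V_k,\qquad\text{for which}\qquad W^*=\sum_{k=1}^g\tilde\ell_k\tilde\ell_k'\otimes V_k^* .
\end{equation}
The second formula holds because $W=(L\otimes I_p)\diag(V_1,\dots,V_g)(L'\otimes I_p)$ with $L=(\ell_1,\dots,\ell_g)$, and $L\otimes I_p$ preserves the column space of $U$.

Both structures of \citet{NM24} have this form. The \emph{proportional structure} $W=\Gamma\otimes V$ has $V_k=V$ and $LL'=\Gamma$. The \emph{generalized Markov-type structure} has $g=2$, $\ell_1=(1,c)'$ for a constant $c$, $\ell_2=(0,1)'$, and $V_2$ a positive multiple of their matrix $V_R$.

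\section{Search for optimal designs}

A \emph{criterion} is a real function $\Phi$ on the nonnegative definite matrices $C$ with $C(I_g\otimes\one_t)=0$ that is concave, nondecreasing, and invariant under $C\mapsto(I_g\otimes P)C(I_g\otimes P)'$ for every $t\times t$ permutation matrix $P$. A design is \emph{universally optimal} in a class if it maximizes $\Phi(C_d)$ there for every criterion. This is optimality in Kiefer's sense for the group that relabels treatments \citep[Chapter 14]{P93}; no symmetry between responses is required. The trace, $D$-, $A$- and $E$-criteria are taken to be the arithmetic mean, geometric mean, harmonic mean and minimum of the $g(t-1)$ eigenvalues of $C$ on the space of treatment contrasts.

For periods $i,i'$, the matrix $N_{ii'}=\sum_jT_j'e_ie_{i'}'T_j$ counts the ordered pairs of treatments given in these periods. Let $\pi_{ii'}=\tr(N_{ii'})/n$ be the proportion of subjects who receive the same treatment in both, and put
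\[
K_d=\frac1n\sum_{j=1}^nT_jH_tT_j'=\bigl(\pi_{ii'}-1/t\bigr)_{i,i'=1}^p .
\]
A design is \emph{binary} if $\pi_{ii'}=0$ for all $i\ne i'$, that is, if $K_d=K_0:=I_p-J/t$. We call it \emph{pair balanced} if every $N_{ii'}$, including those with $i=i'$, is completely symmetric. A union of pair balanced designs is pair balanced. An orthogonal array $OA_I(n,p,t,2)$ of index $\lambda$ has $n=\lambda t(t-1)$ and $N_{ii'}=\lambda(J-I_t)$ for all $i\neq i'$, so it is binary and pair balanced. The set of all sequences without repetition is one example. From now on $d^*$ denotes any such array, and $md^*$ is the array formed by $m$ copies of it.

For $a,x\in\R^g$ and a symmetric $p\times p$ matrix $K$, let
\begin{equation}\label{q}
R(a,x)=a\otimes I_p+x\otimes\psi,\qquad q_K(a,x)=\tr\{K\,R(a,x)'W^*R(a,x)\}.
\end{equation}
Then $q_K(a,x)=a'Q_{11}a+2a'Q_{12}x+x'Q_{22}x$, where, in terms of the $p\times p$ blocks $W^*_{kk'}$ of $W^*$,
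\[
(Q_{11})_{kk'}=\tr(KW^*_{kk'}),\quad (Q_{12})_{kk'}=\tr(KW^*_{kk'}\psi),\quad (Q_{22})_{kk'}=\tr(K\psi'W^*_{kk'}\psi).
\]
When $Q_{22}$ is positive definite, put $\Lambda(K)=Q_{11}-Q_{12}Q_{22}^{-1}Q_{12}'$, so that
\begin{equation}\label{Lam}
a'\Lambda(K)a=\min_x q_K(a,x).
\end{equation}
Finally, let $\bar C_d$ be the average of $(I_g\otimes P)C_d(I_g\otimes P)'$ over all permutation matrices $P$.

\begin{lemma}\label{bound}
For every $d\in\Omega_{t,n,p}$ the matrix $Q_{22}$ at $K=K_d$ is positive definite, and so is $\Lambda_0:=\Lambda(K_0)$. Moreover,
\[
\bar C_d\le\frac n{t-1}\Lambda(K_d)\otimes H_t,\qquad\text{and hence}\qquad
\Phi(C_d)\le\Phi\Bigl(\frac n{t-1}\Lambda(K_d)\otimes H_t\Bigr)
\]
for every criterion $\Phi$. If $d$ is pair balanced, then $C_d=\frac n{t-1}\Lambda(K_d)\otimes H_t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

\subsection{Arbitrary covariance structure}

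Let $X=-Q_{22}^{-1}Q_{12}'$, evaluated at $K_0$, so that $x=Xa$ minimizes $q_{K_0}(a,x)$. For $i<i'$, define the symmetric $g\times g$ matrix $M_{ii'}$ by
\begin{equation}\label{M}
a'M_{ii'}a=e_i'R(a,Xa)'W^*R(a,Xa)e_{i'},\qquad a\in\R^g.
\end{equation}
These matrices depend only on $W$, $p$ and $t$. For a set $\cS$ of pairs $i<i'$, let $\cD_n(\cS)$ consist of the designs in $\Omega_{t,n,p}$ with $\pi_{ii'}=0$ for all pairs $i<i'$ outside $\cS$. The empty set gives the binary designs, and the set of all pairs gives $\Omega_{t,n,p}$.

\begin{thm}\label{main}
Let $3\le p\le t$, let $W$ be any positive definite matrix, and let $d^*$ be an $OA_I(n,p,t,2)$.
\begin{enumerate}
\item[(a)] The design $d^*$ is universally optimal for the direct effects among the binary designs in $\Omega_{t,n,p}$.
\item[(b)] If $M_{ii'}\le0$ for every pair in $\cS$, then $d^*$ is universally optimal over $\cD_n(\cS)$.
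\item[(c)] If the condition in (b) fails, then for all sufficiently large $m$ the array $md^*$ is not universally optimal over $\cD_{mn}(\cS)$.
\item[(d)] Parts (b) and (c) hold for trace, $D$- and $A$-optimality separately, with $M_{ii'}\le0$ replaced by $\tr(GM_{ii'})\le0$, where $G=I_g$, $\Lambda_0^{-1}$ and $\Lambda_0^{-2}$, respectively.
\end{enumerate}
\end{thm}

\begin{proof}
The matrix $K_d-K_0$ has zero diagonal and off-diagonal entries $\pi_{ii'}$. Taking $x=Xa$ in \eqref{Lam} gives, for every design,
\begin{equation}\label{tangent}
\Lambda(K_d)\le\Lambda_0+2\sum_{i<i'}\pi_{ii'}M_{ii'} .
\end{equation}
Under the condition in (b), $\Lambda(K_d)\le\Lambda_0$ on $\cD_n(\cS)$, and Lemma~\ref{bound} yields $\Phi(C_d)\le\Phi(C_{d^*})$. This proves (b), and (a) is the case $\cS=\emptyset$.

For (c), suppose that $a'M_{ii'}a>0$ for some $a$ and some pair in $\cS$. Form $d_m$ from $md^*$ by overwriting period $i'$ with period $i$ in one of the $m$ copies. Then $d_m\in\cD_{mn}(\cS)$ is pair balanced, and $K_{d_m}=K_0+(e_ie_{i'}'+e_{i'}e_i')/m$. The minimizer in \eqref{Lam} is a smooth function of $K$ near $K_0$, and the gradient in $x$ vanishes at it. Hence
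\begin{equation}\label{expand}
\Lambda(K_{d_m})=\Lambda_0+\frac2mM_{ii'}+O(m^{-2}).
\end{equation}
For large $m$, the design $d_m$ is thus strictly better than $md^*$ under the criterion $\Phi(C)=\tr\{(aa'\otimes I_t)C\}$.

For each criterion in (d), the function $\Lambda\mapsto\Phi(\Lambda\otimes H_t)$ is concave, and its gradient at $\Lambda_0$ is a positive multiple of the positive definite matrix $G$. If the trace conditions hold, \eqref{tangent} gives $\tr\{G(\Lambda(K_d)-\Lambda_0)\}\le0$ on $\cD_n(\cS)$, and optimality follows from concavity and Lemma~\ref{bound}. If one of them fails, \eqref{expand} shows that $d_m$ is better than $md^*$ for large $m$.
\end{proof}

\begin{remark}
Theorem 3.2 of \citet{NM24} is the case of (a) with $W=\Gamma\otimes V$, $p=t$ and the trace criterion. Part (a) also settles their Markov-type case: the array is exactly optimal among binary designs, so the relative differences of up to $0.39\%$ and $2.02\%$ reported there come entirely from slack in the upper bound. For $g=1$, part (a) is due to \citet{KM00}, and parts (b)--(d) can be deduced from \citet{Ku97}.
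\end{remark}

The next theorem is a converse to part (a). It shows that no weaker kind of balance suffices, except at special covariance matrices.

\begin{thm}\label{unique}
Fix $g$, $p$ and $t$. For all $W$ outside a set of Lebesgue measure zero, and every $n$ for which an $OA_I(n,p,t,2)$ exists, a binary design that is trace, $D$- or $A$-optimal among the binary designs in $\Omega_{t,n,p}$ is an $OA_I(n,p,t,2)$. The same holds under the proportional structure, for every $\Gamma$ and almost every $V$.
\end{thm}
\begin{proof}
See Appendix~\ref{A2}.
\end{proof}

\subsection{Exponential covariance structure}

Under \eqref{lmc} we have $q_K(a,x)=\sum_kq_K^{(k)}(\tilde\ell_k'a,\tilde\ell_k'x)$, where the superscript $(k)$ marks a quantity computed for one response with covariance $V_k$. The terms can be minimized separately, so
\begin{equation}\label{split}
\Lambda(K)=\sum_k\Lambda^{(k)}(K)\,\tilde\ell_k\tilde\ell_k',\qquad M_{ii'}=\sum_kM^{(k)}_{ii'}\,\tilde\ell_k\tilde\ell_k' .
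\end{equation}
In particular, $M_{ii'}\le0$ if and only if all the scalars $M_{ii'}^{(k)}$ are nonpositive. We determine their signs for the exponential, or Mat($0.5$), covariance function. With $s=1-r$, define
\begin{equation}\label{F}
F(r)=(p-2)\,r\,\frac{2+(p-3)rs}{2+(p-3)s}+\frac{(p-3)rs^2}{1+r+(p-3)rs},\qquad 0\le r\le1 .
\end{equation}

\begin{thm}\label{ar}
The equation $F(r)=1/t$ has a unique root $r_0$ in $(0,1)$, and
\[
\frac1{(p-1)t}<r_0\le\frac1{(p-2)t}.
\]
Let $W$ have the form \eqref{lmc} with $V_k=(r_k^{|i-i'|})$ and $0\le r_k<1$.
\begin{enumerate}
\item[(a)] The array $d^*$ is universally optimal among the designs in $\Omega_{t,n,p}$ in which no subject receives the same treatment in the last two periods.
\item[(b)] If $\min_kr_k\ge r_0$, then $d^*$ is universally optimal over the whole of $\Omega_{t,n,p}$. If $\min_kr_k<r_0$, then $md^*$ is not universally optimal over $\Omega_{t,mn,p}$ for large $m$.
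\item[(c)] Suppose that $r_1=\dots=r_g=r<r_0$. A pair balanced design with
\[
\pi_{p-1,p}=\frac{1+r+(p-3)rs}{2+(p-3)s}\Bigl\{\frac1t-F(r)\Bigr\},
\]
and $\pi_{ii'}=0$ for all other $i<i'$, is universally optimal among all designs with the same number of subjects.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{B}.
\end{proof}

\begin{remark}
When the proportion in (c) is rational, the design is obtained from copies of $d^*$ by overwriting period $p$ with period $p-1$ in some of them. At $r=0$ the proportion is $1/\{(p-1)t\}$, the value known for uncorrelated errors \citep{S91,Ku98}. By (b), a serial correlation of $1/\{(p-2)t\}$ already removes all benefit from repeating treatments. For example, $r_0=1/t$ when $p=3$, and $r_0\approx0.119$ when $p=t=4$.
\end{remark}

\subsection{Study of design efficiency over all covariance structures}

We now ask how much can be lost when the condition of Theorem~\ref{main}(b) fails. Call a criterion \emph{homogeneous} if it is nonnegative, not identically zero, and satisfies $\Phi(cC)=c\,\Phi(C)$ for $c\ge0$. The four named criteria are homogeneous. The efficiency of $d\in\Omega_{t,n,p}$ is measured per subject against all designs of all sizes:
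\[
\eff_\Phi(d,W)=\frac{\Phi(C_d)/n}{\sup\{\Phi(C_{\tilde d})/\tilde n:\ \tilde n\ge1,\ \tilde d\in\Omega_{t,\tilde n,p}\}} .
\]
For $u\in\R^p$, put
\begin{equation}\label{kappa}
\nu(u)=\frac12\Bigl(\sum_i|u_i|\Bigr)^2+\Bigl(\frac12-\frac1t\Bigr)\Bigl(\sum_iu_i\Bigr)^2,\qquad
\kappa(d)=\min_{u\ne0}\frac{u'K_du}{\nu(u)} .
\end{equation}

\begin{thm}\label{worst}
Let $3\le p\le t$.
\begin{enumerate}
\item[(a)] If $d$ is pair balanced, then $\eff_\Phi(d,W)\ge\kappa(d)$ for every $g$, every $W$ and every homogeneous $\Phi$.
\item[(b)] If $g\ge2$ and $\Phi$ is the trace, $A$- or $E$-criterion, then $\inf_W\eff_\Phi(d,W)\le\kappa(d)$ for every design $d$.
\item[(c)] For an orthogonal array, $\kappa(d^*)=\dfrac{t-p}{p(t-1)}$.
\item[(d)] Every design satisfies $\kappa(d)\le\kappa^*:=\dfrac{2(t-1)}{(p+1)t-2}$. Equality holds if and only if $\pi_{ii'}=\dfrac{p+t-2}{(p+1)t-2}$ for all $i\ne i'$.
\end{enumerate}
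\end{thm}
\begin{proof}
See Appendix~\ref{C1}.
\end{proof}

In the setting of (b), the worst-case efficiency of $d^*$ is therefore exactly $(t-p)/\{p(t-1)\}$, and no design has a worst-case efficiency above $\kappa^*$. To attain $\kappa^*$, take $p$ copies of an array of index $\lambda$ and add, for each treatment, $\lambda(p+t-2)$ subjects who receive that treatment in every period. The resulting design $d^\dagger$ is pair balanced and has the proportions in (d), so it is maximin efficient.

For $p=t$ the guarantee for $d^*$ is zero. Whether this can also happen within the proportional structure depends on the parity of $t$.

\begin{thm}\label{parity}
Let $p=t\ge3$, and fix $\Gamma$ and a homogeneous $\Phi$. Then $\inf_V\eff_\Phi(d^*,\Gamma\otimes V)$ is positive if $t$ is odd and zero if $t$ is even. For even $t$, the design $\tilde d$ obtained from $d^*$ by overwriting period $p$ with period $p-1$ satisfies $\sup_V\Phi(C_{\tilde d})/\Phi(C_{d^*})=\infty$.
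\end{thm}
\begin{proof}
See Appendix~\ref{C2}.
\end{proof}

\section{Illustration using the gene trial}\label{illus}

Take $g=p=t=3$ and $n=18$, and let $d^*$ assign three subjects to each of the six orders of the treatments. By Theorem~\ref{main}(a), no binary design improves on $d^*$ under any criterion, whatever the correlations among the three genes.

To compare $d^*$ with non-binary designs, assume \eqref{lmc} with stationary components. Consider a component with correlations $c_1$ and $c_2$ at lags one and two, and put $\theta=2(1-c_1)/(1-c_2)$. The contrasts $(1,-2,1)$ and $(1,0,-1)$ are uncorrelated, with variances proportional to $6-8c_1+2c_2$ and $2-2c_2$. It follows that, up to a positive factor,
\[
V^*=\begin{pmatrix}\theta&-1&1-\theta\\-1&2&-1\\1-\theta&-1&\theta\end{pmatrix}.
\]
Then $X=3/(3+\theta)$, and \eqref{M} gives
\[
M_{12}=\frac{9-6\theta-4\theta^2}{(3+\theta)^2},\qquad M_{13}=-\frac{\theta(\theta+2)}{3+\theta},\qquad M_{23}=\frac{2\theta-3}{3+\theta}.
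\]
Hence the arrays of every index are universally optimal among all designs if and only if each component satisfies
\[
\tfrac34(\sqrt5-1)\le\theta\le\tfrac32 .
\]
Table~\ref{tab} translates this condition for the three covariance functions used by \citet{NM24}. Different components may use different rows.

\begin{table}[ht]
\centering
\caption{Parameter values for which the arrays of every index are universally optimal among all designs, $p=t=3$. Decimal end points are rounded.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Covariance function & Correlation at lag $h$ & Range of $r$\\
\hline
Mat($0.5$) & $r^h$ & $1/3\le r<1$\\
Mat($1.5$) & $(1-h\log r)\,r^h$ & $0.08$ to $0.34$\\
Mat($\infty$) & $r^{h^2}$ & $0.25$ to $0.59$\\
\hline
\end{tabular}
\end{table}

If nothing at all is assumed about $W$, the array has no positive efficiency guarantee for the trace, $A$- or $E$-criterion. Adding four subjects on each of $AAA$, $BBB$ and $CCC$ gives $d^\dagger$, whose efficiency is at least $2/5$ for every $W$. No design guarantees more for these criteria.

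\section{Conclusion}

We have examined Type $I$ orthogonal arrays of strength $2$ for $3\le p\le t$ and any number of correlated responses. The findings are as follows.
\begin{enumerate}
\item Among binary designs, the arrays are universally optimal for every covariance matrix, and generically they are the only trace, $D$- or $A$-optimal designs.
\item Among all designs, the arrays of every index are universally optimal exactly when the matrices $M_{ii'}$ are nonpositive definite. For exponential components this means $\min_kr_k\ge r_0$.
\item For $g\ge2$ and the trace, $A$- and $E$-criteria, their worst-case efficiency is $(t-p)/\{p(t-1)\}$, while the maximin value is $2(t-1)/\{(p+1)t-2\}$.
\end{enumerate}
When the condition in item 2 fails, an array with few subjects may still be optimal, as \citet{HY03} show for uncorrelated errors. We have not determined the largest such number of subjects for a general $W$. For the $D$-criterion, Theorem~\ref{worst} gives a lower bound on efficiency that we do not claim to be sharp.

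\appendix

\section{Information matrix}

\subsection{The matrix bound}\label{A1}

\begin{proof}[Proof of Lemma~\ref{bound}]
For $K\ge0$, Remark~\ref{onto} shows that $q_K(a,x)=0$ if and only if, for each $k$, the matrix $a_kI_p+x_k\psi$ maps the column space of $K$ into the constant vectors. The first column of $\psi K_d$ begins with $0$ and $1-1/t$, so $q_{K_d}(0,x)=0$ forces $x=0$. Thus $Q_{22}$ is positive definite. The column space of $K_0$ contains $e_{p-1}-e_p$, whose image is $a_ke_{p-1}+(x_k-a_k)e_p$. Since $p\ge3$, this vector is constant only if $a_k=x_k=0$. Thus $q_{K_0}$ and $\Lambda_0$ are positive definite.

Let $z_1,\dots,z_{t-1}$ be an orthonormal basis of $\one_t^\perp$. For $\tau=a\otimes z$ and $\rho=x\otimes z$,
\[
(I_g\otimes T_j)\tau+(I_g\otimes\psi T_j)\rho=R(a,x)T_jz .
\]
By \eqref{var}, $C_d(I_g\otimes\one_t)=0$, so each $t\times t$ block of $C_d$ has zero row and column sums. Therefore $\bar C_d=S\otimes H_t/(t-1)$, where $S$ is the matrix of traces of the blocks. Choosing $\alpha=0$ and $\rho=x\otimes z_l$ in \eqref{var}, we get, for every $x$,
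\begin{equation}\label{Sbound}
a'Sa=\sum_{l}(a\otimes z_l)'C_d(a\otimes z_l)\le\sum_l\sum_j\|R(a,x)T_jz_l\|_*^2=n\,q_{K_d}(a,x).
\end{equation}
Hence $S\le n\Lambda(K_d)$. Concavity and invariance give $\Phi(C_d)\le\Phi(\bar C_d)$, and monotonicity gives the bound on $\Phi(C_d)$.

Now let $d$ be pair balanced. Write $\tau=a_0\otimes\one_t+\sum_la_l\otimes z_l$ and $\rho=x_0\otimes\one_t+\sum_lx_l\otimes z_l$, with $a_l,x_l\in\R^g$. The contributions of $a_0$ and $x_0$ to \eqref{var} do not depend on $j$ and can be absorbed in $\alpha$. Since $\sum_jT_jz_l=0$, it is then optimal to take $\alpha=0$. For any $p\times p$ matrix $A$, the matrix $\sum_jT_j'AT_j=\sum_{i,i'}A_{ii'}N_{ii'}$ is completely symmetric. Consequently $\sum_jz_l'T_j'AT_jz_{l'}$ equals $n\tr(AK_d)/(t-1)$ for $l=l'$ and zero otherwise. So \eqref{var} becomes
\[
\tau'C_d\tau=\frac n{t-1}\sum_l\min_{x_l}q_{K_d}(a_l,x_l)=\frac n{t-1}\,\tau'\{\Lambda(K_d)\otimes H_t\}\tau.\qedhere
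\]
\end{proof}

\subsection{The case of equality}\label{A2}

Here and in Appendix~\ref{C} we use the following basis of $\R^p$:
\begin{equation}\label{basis}
f_0=-e_1,\qquad f_k=e_k-e_{k+1},\qquad\text{so that}\qquad\psi'f_k=f_{k-1}\quad(1\le k\le p-1).
\end{equation}
It shows that $b\mapsto v=\psi'b$ is a bijection from $\one_p^\perp$ onto $\{v:v_p=0\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{pd}
v'K_0v\ge\{1-(p-1)/t\}\,v'v>0\qquad\text{for }v=\psi'b,\quad 0\ne b\perp\one_p.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{unique}]
Let $d$ be binary. Then $\bar C_d\le C_{d^*}$, and $C_{d^*}$ has rank $g(t-1)$. If $d$ is $D$- or $A$-optimal, strict monotonicity of these criteria forces $\bar C_d=C_{d^*}$, so $d$ is trace optimal. It is thus enough to treat the trace. Under the proportional structure, \eqref{var} and \eqref{lmc} show that $C_d$ is the Kronecker product of $\Gamma^{-1}$ with the univariate information matrix. The second assertion therefore follows from the first with $g=1$.

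If $d$ is trace optimal, equality holds in \eqref{Sbound}, term by term in $l$, for $a=e_k$ and $x=Xa$. So $\alpha=0$ and $\rho=Xa\otimes z_l$ solve the normal equations of \eqref{var}. By linearity, for all $a\in\R^g$ and $z\perp\one_t$,
\begin{equation}\label{normal}
W^*R(a,Xa)\sum_jT_jz=0,\qquad\sum_j(I_g\otimes\psi T_j)'W^*R(a,Xa)T_jz=0.
\end{equation}
These are multivariate analogues of the optimality equations of \citet{Ku97}. For fixed $d$ they are rational equations in the entries of $W$, so they hold either on a null set or for every positive definite $W$. There are countably many designs. Hence it suffices to prove that a binary design satisfying \eqref{normal} for every $W$ is an orthogonal array.

Take $W=I_g\otimes V$. Then $X=x^*I_g$ with $x^*=-\tr(K_0V^*\psi)/\tr(K_0\psi'V^*\psi)$, and \eqref{normal} reads
\begin{equation}\label{normal1}
V^*(I_p+x^*\psi)\sum_jT_jz=0,\qquad\sum_jT_j'\psi'V^*(I_p+x^*\psi)T_jz=0.
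\end{equation}
By Remark~\ref{onto} we may take $V^*=bb'+\delta H_p$, with $0\ne b\perp\one_p$ and $\delta>0$. As $\delta\to0$, $x^*$ tends to $-v'b/v'K_0v$, where $v=\psi'b$. The quadratic form $v'b$ equals $-1$ at $b=e_1-e_2$ and $0$ at $b=e_1-e_3$. In particular $x^*$ takes at least two values as $V$ varies.

\emph{Step 1: uniformity on periods.} Put $w=\sum_jT_jz$. By the first equation in \eqref{normal1}, $w+x^*\psi w$ is a constant vector for two values of $x^*$. So $w$ and $\psi w$ are both constant, which forces $w=0$. Hence each treatment occurs $n/t=\lambda(t-1)$ times in each period.

\emph{Step 2: two polynomial identities.} Fix $y\in\R^t$ and $z\perp\one_t$, and put
\[
D=\sum_jT_jyz'T_j'-\frac{n\,y'z}{t-1}K_0 .
\]
By Step 1 the diagonal of $D$ is zero. For $i\ne i'$ we have $D_{ii'}=y'(N_{ii'}+\lambda I_t)z$. Multiply the second equation in \eqref{normal1} by $y'$ and let $\delta\to0$. The limiting value $x$ of $x^*$ satisfies $v'K_0(b+xv)=0$, so we obtain $v'D(b+xv)=0$, that is,
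\[
(v'Db)(v'K_0v)=(v'Dv)(v'b)\qquad\text{for all }b\perp\one_p .
\]
By \eqref{pd}, $v'K_0v$ is a positive definite quadratic form in $p-1\ge2$ variables, and so it is an irreducible real polynomial. It does not divide $v'b$, which is a nonzero quadratic form with a nontrivial zero. Therefore $v'Dv$ is a constant multiple of $v'K_0v$. Taking $v=e_1$ shows that the constant is zero. Thus $v'Dv=0$ and $v'Db=0$ for all $b\perp\one_p$.

\emph{Step 3: solving the identities.} Put $\Delta_{k,l}=f_k'Df_l$. By \eqref{basis}, the identities say that
\[
\Delta_{k,l}+\Delta_{l,k}=0,\qquad\Delta_{k,l+1}+\Delta_{l,k+1}=0\qquad(0\le k,l\le p-2).
\]
For $k,l\le p-3$ they give $\Delta_{k,l+1}=\Delta_{k+1,l}$. So $(\Delta_{k,l})_{k,l=0}^{p-2}$ is a Hankel matrix. Being both symmetric and skew-symmetric, it vanishes. The second relation with $l=p-2$ then gives $\Delta_{k,p-1}=0$ for all $k\le p-2$. As $f_0,\dots,f_{p-2}$ span $\{v:v_p=0\}$, the first $p-1$ rows of $D$ are zero.

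Consequently $N_{ii'}z=-\lambda z$ for all $i<i'$ and $z\perp\one_t$. Step 1 gives $N_{ii'}\one_t=\lambda(t-1)\one_t$. Hence $N_{ii'}=\lambda(J-I_t)$, as required.
\end{proof}

\section{Optimality under the exponential structure}\label{B}

\begin{proof}[Proof of Theorem~\ref{ar}]
\emph{Step 1: the root.} In this step write $m=p-3$. The first term of \eqref{F} is $(m+1)r\,\varphi(r)$, where $\varphi(r)=1-ms^2/(2+ms)$ is nondecreasing in $r$ and at least $2/(m+2)$. The derivative of this term is therefore at least $1$. The second term equals
\[
1-r-\Bigl(\frac1{1-r}+\frac{mr}{1+r}\Bigr)^{-1},
\]
and its derivative exceeds $-1$ on $[0,1)$. So $F$ increases strictly from $F(0)=0$ to $F(1)=p-2$, and $r_0$ exists and is unique. Next,
\[
F(r)-(p-2)r=mrs^2\Bigl(\frac1{1+r+mrs}-\frac{m+1}{2+ms}\Bigr).
\]
The bracket is at most $1/(m+2)$, so $F(r)<(p-1)r$ for $r>0$. The bracket is nonnegative whenever $\{m+(m+1)^2\}r\le1$. This holds at $r=1/\{(p-2)t\}$, because $(p-2)t\ge(m+1)(m+3)$. The two bounds on $r_0$ follow.

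\emph{Step 2: reduction to scalars.} By \eqref{split}, we may work with one response and $V=(r^{|i-i'|})$. The matrix $A=(1-r^2)V^{-1}$ is tridiagonal, with diagonal $(1,1+r^2,\dots,1+r^2,1)$ and adjacent entries $-r$. It satisfies $A\one_p=sh$, where $h=(1,s,\dots,s,1)'$. A positive scale factor does not affect the assertions, so we replace $V^*$ by
\[
B=(1-r^2)V^*=A-\gamma hh',\qquad\gamma=\frac s{2+(p-2)s}\in\Bigl[\frac sp,\frac1p\Bigr].
\]
The matrix $B$ has zero row sums and negative off-diagonal entries. Put
\[
v_0=1-\gamma,\qquad v_1=1+r^2-\gamma s^2,\qquad w_0=r+\gamma s,\qquad w_1=r+\gamma s^2.
\]
The diagonal of $B$ is $(v_0,v_1,\dots,v_1,v_0)$, and its first superdiagonal is $-(w_0,w_1,\dots,w_1,w_0)$. At $K_0$ we find
\begin{equation}\label{xstar}
-Q_{12}=2w_0+(p-3)w_1,\qquad Q_{22}=(p-2)v_1+(1-1/t)v_0,\qquad x^*=-Q_{12}/Q_{22}>0.
\end{equation}
Let $M(x)=(I_p+x\psi)'B(I_p+x\psi)$, so that $M_{ii'}=M(x^*)_{ii'}$. If entries with an index $p+1$ are read as zero, then
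\[
M(x)_{ii'}=B_{ii'}+x(B_{i+1,i'}+B_{i,i'+1})+x^2B_{i+1,i'+1}.
\]
For $x\ge0$ this gives
\begin{align}
M(x)_{ii'}&\le0&&(i'\ge i+2),\label{far}\\
M(x)_{i,i+1}&\le\eta(x):=(x-r)(1-rx)-\gamma s^2(1+x)^2&&(i\le p-2),\label{near}\\
M(x)_{p-1,p}&=v_0(x-x_0),\label{last}
\end{align}
where \eqref{near} uses $h_i\ge s$, and
\[
x_0=\frac{w_0}{v_0}=\frac{1+r+(p-3)rs}{2+(p-3)s}.
\]
Substituting the value of $\gamma$ shows that $F(r)=(p-2)(v_1-v_0)/v_0+(p-3)(w_0-w_1)/w_0$. With \eqref{xstar} this yields
\begin{equation}\label{sign}
Q_{22}(x^*-x_0)=-Q_{12}-x_0Q_{22}=w_0\{1/t-F(r)\}.
\end{equation}
Thus $M_{p-1,p}\le0$ if and only if $r\ge r_0$.

\emph{Step 3: the other adjacent pairs.} We show that $M_{i,i+1}\le0$ for $i\le p-2$ and all $0\le r<1$. Write $x=x^*$.

If $p=3$, the zero row sums give $v_1=2w_0$, and $M_{12}=-w_0(1-x)^2-\gamma x\le0$.

If $p=4$, they give $v_1=w_0+w_1+\gamma s$ and $v_0\ge w_0$. Hence
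\[
M_{12}=-(1-x)(w_0-xw_1),\qquad M_{23}=-(1-x)(w_1-xw_0),
\]
and $x\le(2w_0+w_1)/(\frac{11}4w_0+2w_1)<3/4$. Also $0\le w_0-w_1=\gamma sr\le w_0/4$, so $3/4\le w_1/w_0\le1$. Both entries are therefore nonpositive.

Let $p\ge5$. The second row of $B$ gives $v_1\ge w_0+w_1$, so $x<1$. Suppose that $\eta(x)>0$. Then $x>r$, and
\[
x-r>\frac{\gamma s^2(1+x)^2}{1-rx}\ge\frac{\gamma s^2(1+r)^2}{1-r^2}\ge\gamma s,
\]
so $x>w_0$. Since $\eta(x)=xv_1-w_1-x(\gamma s^2+w_1x)$, we obtain
\[
v_1-\frac{w_1}x>\gamma s^2+w_1w_0\ge\gamma s^2+r(r+\gamma s)=r^2+\gamma s\ge r^2+\frac{s^2}p .
\]
On the other hand, rearranging \eqref{xstar} and using $x>r$ and $t\ge p$ gives
\[
(p-1)\Bigl(v_1-\frac{w_1}x\Bigr)=\frac{2(w_0-w_1)}x+v_1-v_0+\frac{v_0}t
\le r^2+\gamma(1+2s-s^2)+\frac1p\le r^2+\frac3p .
\]
Together these imply $(p-2)r^2+(1-1/p)s^2<3/p\le3/5$. But $r+s=1$, so the left side is at least $3r^2+\frac45s^2\ge12/19>3/5$. This contradiction shows that $\eta(x)\le0$, and \eqref{near} applies.

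Parts (a) and (b) now follow from \eqref{split}, \eqref{far}, \eqref{sign} and Theorem~\ref{main}.

\emph{Step 4: part (c).} Let $r<r_0$. Then $r\le1/p$, so $r/s\le1/(p-1)\le x_0$, and $y:=s(1+x_0)\ge1$. The equation $v_0x_0=w_0$ reads $x_0-r=\gamma(s+x_0)$. Hence
\[
(x_0-r)(1-rx_0)=\gamma\{y-rx_0(x_0-r)\}\le\gamma y\le\gamma y^2,
\]
that is, $\eta(x_0)\le0$. By \eqref{far}--\eqref{last}, all off-diagonal entries of $M(x_0)$ are nonpositive. Every design $\tilde d$ therefore satisfies
\[
\Lambda(K_{\tilde d})\le q_{K_{\tilde d}}(1,x_0)\le q_{K_0}(1,x_0).
\]
For the design $d$ in (c), $q_{K_d}(1,x)=q_{K_0}(1,x)+2\pi_{p-1,p}v_0(x-x_0)$, with $\pi_{p-1,p}v_0=w_0\{1/t-F(r)\}$. By \eqref{sign}, the derivative of this convex function vanishes at $x_0$. So $\Lambda(K_d)=q_{K_0}(1,x_0)\ge\Lambda(K_{\tilde d})$. Equation \eqref{split} carries the inequality over to $g$ responses, and Lemma~\ref{bound} completes the proof.
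\end{proof}

\section{Worst-case efficiency}\label{C}

\subsection{Arbitrary structure}\label{C1}

\begin{proof}[Proof of Theorem~\ref{worst}]
(a) For $u\in\R^p$, let $u_+$ and $u_-$ be the sums of the positive and negative parts of its entries. For any incidence matrix $T$, the positive entries of $T'u$ sum to at most $u_+$, and the negative entries sum to at least $-u_-$. Hence
\begin{equation}\label{nu}
u'TH_tT'u\le u_+^2+u_-^2-(\one'u)^2/t=\nu(u).
\end{equation}
Thus $K_d\ge\kappa(d)K_{\tilde d}$ for every design $\tilde d$. By \eqref{q} and \eqref{Lam}, $\Lambda(K_d)\ge\kappa(d)\Lambda(K_{\tilde d})$. Lemma~\ref{bound} and homogeneity give the claim.

(b) Let $u$ attain the minimum in \eqref{kappa}. We first choose a competitor. For each ordered pair of distinct treatments, take one subject who receives the first treatment in the periods with $u_i\ge0$ and the second in the remaining periods. This design is pair balanced, and each of its subjects attains equality in \eqref{nu}. The design consisting of all $t^p$ sequences is also pair balanced, and its matrix $K_d$ is $(1-1/t)I_p$. Joining many copies of the first design to one copy of the second gives a pair balanced design $\tilde d$ for which $K=K_{\tilde d}$ is positive definite and $u'Ku$ is as close to $\nu(u)$ as we wish. It suffices to show that
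\begin{equation}\label{goal}
\inf_W\eff_\Phi(d,W)\le u'K_du/u'Ku .
\end{equation}

Choose $b\perp\one_p$ with $b_p=u_p$. By \eqref{basis}, there is $c\perp\one_p$ with $u=b+\psi'c$. In $\R^g\otimes\R^p$, put
\[
\omega_1=e_1\otimes b+e_2\otimes c,\qquad\omega_2=e_1\otimes f_1-e_2\otimes f_2,\qquad\omega_k=e_k\otimes f_1\quad(3\le k\le g).
\]
These vectors are orthogonal to the columns of $U$. By Remark~\ref{onto}, for each $\delta>0$ there is a covariance matrix with
\[
W^*=\omega_1\omega_1'+\delta^{-1}\sum_{k=2}^g\omega_k\omega_k'+\delta\,I_g\otimes H_p .
\]
We have $R(e_1,e_2)'\omega_1=u$, and
\[
R(a,x)'\omega_2=x_1f_0+(a_1-x_2)f_1-a_2f_2,\qquad R(a,x)'\omega_k=x_kf_0+a_kf_1\quad(k\ge3).
\]
The vectors in the last display all vanish exactly when $(a',x')'$ is a multiple of $y=(e_1',e_2')'$. In particular,
\begin{equation}\label{up}
\Lambda(K_d)_{11}\le q_{K_d}(e_1,e_2)=u'K_du+O(\delta).
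\end{equation}

The $2g\times2g$ matrix of the form $q_K$ is $Q=P_0+\delta^{-1}P_1+\delta P_2$, where the $P_i$ are nonnegative definite and do not depend on $\delta$. As $K$ is positive definite, the kernel of $P_1$ is spanned by $y$, and $y'P_0y=u'Ku>0$. Inverting $Q$ in blocks along $y$ and $y^\perp$ shows that $Q^{-1}\to yy'/u'Ku$ as $\delta\to0$. The leading $g\times g$ block of $Q^{-1}$ is $\Lambda(K)^{-1}$, so
\begin{equation}\label{low}
\Lambda(K)^{-1}\to e_1e_1'/u'Ku .
\end{equation}
Up to constant factors, the $A$- and $E$-criteria at $\Lambda\otimes H_t$ are $1/\tr(\Lambda^{-1})$ and the least eigenvalue of $\Lambda$, both being zero for singular $\Lambda$. Both are at most $\Lambda_{11}$, and at $\Lambda(K)$ both tend to $u'Ku$ by \eqref{low}. Together with \eqref{up} and Lemma~\ref{bound}, this proves \eqref{goal} for these two criteria.

For the trace, replace $W^*$ by $(S\otimes I_p)W^*(S\otimes I_p)$, where $S=\diag(1,\varepsilon,\dots,\varepsilon)$ and $\varepsilon>0$. This is allowed by Remark~\ref{onto}, and it replaces each $\Lambda$ by $S\Lambda S$. Letting $\varepsilon\to0$ bounds the left side of \eqref{goal} by $\Lambda(K_d)_{11}/\Lambda(K)_{11}$. Since $\Lambda(K)_{11}\ge1/\{\Lambda(K)^{-1}\}_{11}$, letting $\delta\to0$ again gives \eqref{goal}.

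(c) Put $Z=\frac p2I_p+(\frac12-\frac1t)J$. By the Cauchy--Schwarz inequality, $\nu(u)\le u'Zu$, with equality for $u\in\{-1,1\}^p$. The least eigenvalue of $K_0$ is $1-p/t$, and the largest eigenvalue of $Z$ is $p(1-1/t)$. So $u'K_0u/\nu(u)\ge(t-p)/\{p(t-1)\}$, with equality at $u=\one_p$.

(d) For $u\in\{-1,1\}^p$ we have $u'K_du\ge\kappa(d)\,u'Zu$. Averaging over these $2^p$ vectors gives
\[
\kappa(d)\le\frac{\tr K_d}{\tr Z}=\frac{1-1/t}{(p+1)/2-1/t}=\kappa^* .
\]
If equality holds, then $u'(K_d-\kappa^*Z)u=0$ for all sign vectors $u$. Multiplying by $u_iu_{i'}$ and averaging shows that the off-diagonal entries of $K_d-\kappa^*Z$ vanish. Its diagonal is zero for every design, so $K_d=\kappa^*Z$. Conversely, $K_d=\kappa^*Z$ implies $\kappa(d)\ge\kappa^*$, because $\nu(u)\le u'Zu$. Finally, $K_d=\kappa^*Z$ means that, for $i\ne i'$,
\[
\pi_{ii'}=\frac1t+\kappa^*\Bigl(\frac12-\frac1t\Bigr)=\frac{p+t-2}{(p+1)t-2}.\qedhere
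\]
\end{proof}

\subsection{Proportional structure}\label{C2}

\begin{proof}[Proof of Theorem~\ref{parity}]
By \eqref{split}, $\Lambda(K)$ is $\Gamma^{-1}$ times its univariate value. By Lemma~\ref{bound} and homogeneity, it suffices to compare the univariate values, which we again denote by $\Lambda(K)$. Since $p=t$, we have $K_0=H_p$. For $b\perp\one_p$, the value of $q_K(1,x)$ with $bb'$ in place of $V^*$ is $u'Ku$, where $u=b+x\psi'b$. For $K=K_0$ and $x=-\zeta$, it vanishes exactly when $b$ is a multiple of $(I_p-\zeta\psi')^{-1}\one_p$. The latter vector is orthogonal to $\one_p$ exactly when $\zeta$ is a root of
\[
\chi(\zeta)=\sum_{k=0}^{p-1}(p-k)\zeta^k,\qquad\text{where}\qquad(1-\zeta)^2\chi(\zeta)=\zeta^{p+1}-(p+1)\zeta+p .
\]

Let $p$ be odd. The polynomial on the right is strictly convex, with minimum zero at $\zeta=1$, and $\chi(1)>0$. So $\chi$ has no real root. Normalize $V$ so that $V^*$ lies in the compact set of matrices $B\ge0$ with $B\one_p=0$ and $\tr B=1$. Each such $B$ is a sum of matrices $bb'$ with $b\perp\one_p$. By \eqref{pd}, $Q_{22}>0$ at $K_0$ throughout this set, so $\Lambda(K_0)$ is continuous on it. By the preceding paragraph it is positive there, and hence bounded away from zero. Also $\Lambda(K_d)\le\tr(K_dB)\le p$ for every design $d$. The infimum of the efficiency is therefore positive.

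Let $p$ be even. Then $\chi$ has odd degree and a real root $\zeta$. Put $b=(I_p-\zeta\psi')^{-1}\one_p$ and $V^*=bb'+\delta H_p$, so that $\Lambda(K_0)=O(\delta)$ as $\delta\to0$. For $u=b+x\psi'b$ we have $\one_p'u=-xb_1$. Taking $x=-\zeta$ gives $\zeta b_1=p$, so $b_1\ne0$.

Each subject of $\tilde d$ misses one treatment. Hence $u'K_{\tilde d}u=0$ forces $T_j'u=0$ for every $j$, and so $u_1=0$ and $\one_p'u=0$. For $u=b+x\psi'b$, the second equation gives $x=0$, and the first then gives $b_1=0$, a contradiction. Consequently
\[
\Lambda(K_{\tilde d})\ge\min_x\,(b+x\psi'b)'K_{\tilde d}(b+x\psi'b)>0,
\]
and the lower bound does not depend on $\delta$. Since $\tilde d$ is pair balanced, $\Phi(C_{\tilde d})/\Phi(C_{d^*})=\Lambda(K_{\tilde d})/\Lambda(K_0)\to\infty$ as $\delta\to0$.
\end{proof}

\end{document}
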